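# Limit Laws of the Empirical Zenga Index under a Finite Mean, and Lower Bounds for Its Tail Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tail-corrected estimators of the Zenga index are meant to replace the empirical estimator when the variance is infinite. We show that the variance is not the dividing line. Consider any non-negative population with a finite mean, at least three support points and quantile function $Q$. The empirical index is $\sqrt n$-consistent if and only if $\int_0^1Q^2v^2<\infty$, where $v$ is the weight function in the limit theorems of Tami, Rassoul and Ould Rouis (2019). We also characterize its normal and non-normal limits under arbitrary scaling, and its normal limit under studentization. Next, let $1/2\le\gamma<1$ and let $\phi\ge0$ be non-decreasing. Some estimator attains the rate $n^{\gamma-1}$ at every density with finite mean and $\mathbb E\phi(X)<\infty$ if and only if $\liminf_{x\to\infty}\phi(x)/(x\log x)^{1/\gamma}>0$. In particular, no estimator is $\sqrt n$-consistent for all finite-variance populations. For an explicit population of finite variance, the coverage of the Wald interval tends to zero along a subsequence.

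**Keywords:** Zenga index, heavy-tailed distribution, domain of attraction, lower bound, self-normalized sum, coverage probability

## 1 Introduction and motivation

Inference for the inequality index of Zenga (2007) [16] has two branches. Greselin, Pasquazzi and Zitikis (2010) [9] proved that the empirical estimator is asymptotically normal when a moment of order $2+\varepsilon$ is finite. For tails with index $\gamma\in(1/2,1)$ that satisfy a second-order condition, the same authors (2014) [10] obtained a normal limit by extrapolating the tail. Tami, Rassoul and Ould Rouis (2019) [14] extended this construction to kernel-type and reduced-bias estimators.

It is natural to expect the two branches to meet at the second moment, and the abstract of [14] describes the classical theory in those terms. A second moment does suffice for the Gini index (Hoeffding (1948) [11]). When the variance is infinite, the limit of the Gini index is determined by that of the sample mean (see [15]). For the Zenga index we know of no general result under weaker moment assumptions than those of [9]. The same assumption is used for a related index by Davydov and Greselin (2017) [2], and Kpanzou et al. (2019) [12] treat finitely supported populations.

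We ask exactly where the empirical estimator needs a correction, and how much any correction can achieve outside the model of [14]. Both answers come from a function $v$ that enters the limit laws of [14] only through the constant $v(1)$. This constant is finite for regularly varying tails and infinite for very light ones. A population with isolated rich groups, separated by long empty stretches, combines large incomes with large values of $v$. The result is a logarithmic loss that no estimator avoids.

Section 2 gives the definitions and recalls the existing estimators. Section 3 states the limit theorems and the lower bounds, and Section 4 gives an explicit example. The proofs are in Section 5.

We write $\overset{d}{\to}$ for convergence in distribution, $x_+=\max(x,0)$, and $\asymp$ for equality of orders. The letters $c,C$ denote positive constants that do not depend on $n$.

## 2 Zenga index and its estimators: Definitions

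Let $X$ have distribution function $F$ and quantile function $Q$. We use the following condition, which does not require continuity.

**Condition $(\mathscr A)$.** $X\ge0$, $\mu=\mathbb EX<\infty$, and the support of $F$ has at least three points.

Put
$$TVaR^*(t)=\frac1t\int_0^tQ,\qquad TVaR(t)=\frac1{1-t}\int_t^1Q .$$
The Zenga curve and index are
$$z(t)=1-\frac{TVaR^*(t)}{TVaR(t)},\qquad Z_F=\int_0^1z(t)\,dt .$$

### 2.1 Empirical estimator

Let $X_1,\dots,X_n$ be independent copies of $X$, with order statistics $X_{i,n}$ and empirical distribution function $F_n$. The classical estimator (Greselin and Pasquazzi (2009) [8]) is
$$\widehat Z_n=1-\frac1{n-1}\sum_{j=1}^{n-1}\frac{j^{-1}\sum_{i\le j}X_{i,n}}{(n-j)^{-1}\sum_{i>j}X_{i,n}} .$$
Define
$$a(t)=\frac{TVaR^*(t)}{(1-t)\,TVaR^2(t)},\qquad b(t)=\frac1{t\,TVaR(t)},\qquad v(u)=\int_0^ua(t)\,dt .$$
The influence function found in [9] can be written as
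$$h_F(x)=\int_0^1\big[a(t)(x-Q(t))_++b(t)(Q(t)-x)_+\big]dt-c_F,\qquad c_F=\int_0^1\frac{z\,Q}{TVaR}. \tag{1}$$
The plug-in variance and the studentized error are
$$\widehat\sigma_n^2=\frac1n\sum_{i=1}^nh_{F_n}^2(X_i),\qquad \mathcal T_n=\frac{\sqrt n(\widehat Z_n-Z_F)}{\widehat\sigma_n}.$$
We read $x/0$ as $\pm\infty$ and $0/0$ as $0$, and set both estimators to zero if all observations vanish. A *Wald interval* is $\widehat Z_n\pm q\,\widehat\sigma_n/\sqrt n$ with fixed $q>0$.

### 2.2 Kernel-type estimators

The estimators of [10, 14] assume that
$$\lim_{t\to\infty}\frac{1-F(tx)}{1-F(t)}=x^{-1/\gamma},\qquad x>0, \tag{2}$$
with $1/2<\gamma<1$, together with a second-order refinement. The standard example is Hall's model
$$1-F(x)=c_1x^{-1/\gamma}\big(1+c_2x^{\rho/\gamma}+o(x^{\rho/\gamma})\big),\qquad c_1>0,\ c_2\ne0,\ \rho<0. \tag{3}$$
They replace the $k$ largest observations by a fitted Pareto tail. With $\mathbb U(y)=Q(1-1/y)$ and suitable $k\to\infty$, their normal limits hold at the scale $\sqrt k\,\mathbb U(n/k)/n$ and involve $v(1)$. Under (3) this scale is of order $n^{\gamma-1}k^{1/2-\gamma}=o(n^{\gamma-1})$.

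Our lower bounds concern all estimators. They therefore cover every data-driven choice of $k$, of the kernel and of the estimator of $\rho$.

## 3 Main results

### 3.1 Asymptotic results for the $\widehat Z_n$ estimator

Write $h=h_F$ and
$$\bar h_n=\frac1n\sum_{i=1}^nh(X_i),\qquad \varepsilon_n=\frac1n\,\mathbb E\Big(\sum_{i=1}^nX_i^2\Big)^{1/2}.$$
When the variance is finite, $\varepsilon_n\asymp n^{-1/2}$.

**Theorem 1.** *Under $(\mathscr A)$,*
$$\widehat Z_n-Z_F=\bar h_n+o_{\mathbb P}(\varepsilon_n), \tag{4}$$
$$\widehat\sigma_n=\Big(\frac1n\sum_{i=1}^nh^2(X_i)\Big)^{1/2}+o_{\mathbb P}(\sqrt n\,\varepsilon_n). \tag{5}$$
*Moreover, for any constants $s_n>0$, if one of the sequences $(\widehat Z_n-Z_F)/s_n$ and $\bar h_n/s_n$ is tight, then their difference tends to zero in probability.*

The limit behaviour is governed by
$$W=Q(\xi)\,v(\xi),\qquad \xi\text{ uniform on }(0,1).$$
For continuous $F$, this is $X\,v(F(X))$.

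**Theorem 2.** *Assume $(\mathscr A)$.*

*(a) The sequence $\sqrt n(\widehat Z_n-Z_F)$ is tight if and only if*
$$\mathbb EW^2=\int_0^1Q^2(t)\,v^2(t)\,dt<\infty. \tag{6}$$
*It then converges in distribution to $\mathcal N(0,\mathbb Eh^2(X))$, and this variance is positive.*

*(b) The following are equivalent:*

- *$(\widehat Z_n-Z_F)/s_n$ has a non-degenerate normal limit for some constants $s_n>0$;*
- *$\mathcal T_n\overset d\to\mathcal N(0,1)$;*
- *$y\mapsto\mathbb E[W^2;W\le y]$ is slowly varying at infinity.*

*(c) The sequence $(\widehat Z_n-Z_F)/s_n$ has a non-degenerate, non-normal limit for some constants $s_n>0$ if and only if (2) holds with $1/2<\gamma<1$. In that case $v(1)<\infty$ and*
$$\frac n{\mathbb U(n)}(\widehat Z_n-Z_F)\overset d\to v(1)\,\mathcal S_\gamma,$$
*where $\mathcal S_\gamma$ is the centred stable variable whose Lévy measure is carried by $(0,\infty)$ and has tail $x^{-1/\gamma}$.*

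The direct half of (c) parallels what is known for the Gini index. The converse shows that the first-order model of [10, 14] is exactly the set of populations with a non-degenerate, non-normal limit.

**Corollary 1.** *Assume $(\mathscr A)$. Condition (6) holds if $\mathbb E[X^2\log^2(e+X)]<\infty$. It also holds if $\mathbb EX^2<\infty$ and $v(1)<\infty$. Under (2) with $0<\gamma<1$, we have $\mathcal T_n\overset d\to\mathcal N(0,1)$ if and only if $\gamma\le1/2$.*

This weakens the moment assumption of [9]. It also settles the case $\gamma=1/2$, which neither [9] nor [14] covers: the Wald interval remains valid there without tail correction.

### 3.2 Lower bounds for all estimators

Let $\phi:[0,\infty)\to[0,\infty)$ be non-decreasing. Denote by $\mathcal D_\phi$ the set of probability densities $f$ on $(0,\infty)$ with
$$\|f\|_\phi=\int(1+x+\phi(x))\,|f(x)|\,dx<\infty .$$
It is a complete metric space. A property is *generic* if it holds on a countable intersection of dense open subsets, and such a set is dense by Baire's theorem. Giving positive mass to every rational interval is generic. The counterexamples below can thus be taken continuous and strictly increasing, as [14] requires.

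Fix $1/2\le\gamma<1$ and $0\le\theta\le1$, and put
$$\phi_*(x)=\big(x\log^{1-\theta}(e+x)\big)^{1/\gamma},\qquad r_n=n^{\gamma-1}\log^\theta n .$$

**Theorem 3.** *(a) If $(\mathscr A)$ holds and $\mathbb E\phi_*(X)<\infty$, then $\widehat Z_n-Z_F=O_{\mathbb P}(r_n)$. Unless $(\gamma,\theta)=(1/2,0)$, the error is $o_{\mathbb P}(r_n)$.*

*(b) Suppose that either*

1. *$\liminf_{x\to\infty}\phi(x)/\phi_*(x)=0$ and $\ell_n=r_n$; or*
2. *$\phi=\phi_*$ and $0<\ell_n=o(r_n)$.*

*Let $I_n$ be closed intervals computed from the sample, of length $O_{\mathbb P}(\ell_n)$ under each density with bounded support. Then, for generic $f\in\mathcal D_\phi$,*
$$\liminf_{n\to\infty}\mathbb P_f(Z_f\in I_n)=0 .$$
*In particular, for any estimators $\widetilde Z_n$ and generic $f\in\mathcal D_\phi$, the ratio $|\widetilde Z_n-Z_f|/\ell_n$ tends to infinity in probability along a subsequence.*

Thus neither the moment condition nor the rate in (a) can be improved, whatever estimator is used.

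**Corollary 2.** *Let $1/2\le\gamma<1$. There are estimators with error $O_{\mathbb P}(n^{\gamma-1})$ at every $f\in\mathcal D_\phi$ if and only if*
$$\liminf_{x\to\infty}\frac{\phi(x)}{(x\log x)^{1/\gamma}}>0 .$$
*For $\phi(x)=x^2$ and generic $f\in\mathcal D_\phi$, the coverage probability of a Wald interval has lower limit zero.*

Here the population is fixed as $n$ grows. This differs from the non-uniformity found by Bahadur and Savage (1956) [1] for the mean, whose Wald interval is asymptotically valid at every fixed population of finite, positive variance.

Lighter tails can also be harder. Take $\gamma>1/2$ and $\theta=1$. At the Pareto law with index $\gamma$, even the uncorrected estimator has error of order $n^{\gamma-1}$. Under the lighter-tail assumption $\mathbb EX^{1/\gamma}<\infty$, no estimator can guarantee any prescribed rate $o(n^{\gamma-1}\log n)$.

The same loss occurs in the worst case inside the model of [14]. Let $\mathcal H(\gamma,\rho)$ consist of the continuous laws on $[1,\infty)$ that satisfy (3) and $1-F(x)\le4x^{-1/\gamma}$ for all $x\ge1$.

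**Theorem 4.** *For $1/2<\gamma<1$ and $\rho<0$,*
$$\inf_{\widetilde Z_n}\ \sup_{F\in\mathcal H(\gamma,\rho)}\mathbb E_F|\widetilde Z_n-Z_F|\asymp n^{\gamma-1}\log n,$$
*and $\widehat Z_n$ attains this order.*

The constants and the remainder in (3) are not controlled uniformly on $\mathcal H(\gamma,\rho)$, so there is no conflict with the pointwise theorems of [14]. Theorem 4 shows that knowing $\gamma$, $\rho$ and a Pareto envelope does not make their gain uniform.

## 4 An example with finite variance

Let $x_0=2$ and $x_j=\exp(\exp x_{j-1})$. Put
$$\mathbb P(X=x_j)=p_j=\frac{x_{j-1}^5}{(x_j\log x_j)^2},\qquad j\ge1,$$
and give the remaining mass to $x_0$.

**Proposition 1.** *This population has $\mathbb E[X^2\log^\beta X]<\infty$ for every $\beta<2$. Nevertheless, $\mathcal T_n\to-\infty$ in probability along $n_j=\lfloor1/(p_j\sqrt{x_{j-1}})\rfloor$, so the coverage of every Wald interval tends to zero along $n_j$. There are no constants $s_n>0$ for which $(\widehat Z_n-Z_F)/s_n$ has a non-degenerate limit.*

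The sizes $n_j$ grow too fast for a simulation study. The example concerns the scope of the limit theory and says nothing about accuracy at moderate sample sizes.

## 5 Proofs

Write $X_i=Q(\xi_i)$ with independent uniform $\xi_i$, and let $\mathbb V_n$ be the empirical quantile function of the $\xi_i$. Then $Q_n=Q(\mathbb V_n)$ is the quantile function of $F_n$. Put
$$L(t)=\int_0^tQ,\qquad T(t)=\int_t^1Q,\qquad R(t)=1-z(t)=\frac{(1-t)L(t)}{t\,T(t)} .$$
A subscript $n$ or $G$ on a function derived from $F$ means that $F$ is replaced by $F_n$ or $G$. Since $TVaR^*\le\mu$ and $TVaR\ge\max(\mu,Q)$,
$$0\le R\le1,\quad a=\frac RT\le\frac R{\mu(1-t)},\quad b\le\frac1{\mu t},\quad Qa\le\frac1{1-t},\quad Qb\le\frac1t . \tag{7}$$
Direct calculation gives
$$a\,\mathbb E(X-Q)_+=R\Big(1-\frac Q{TVaR}\Big),\qquad b\,\mathbb E(Q-X)_+=\frac Q{TVaR}-R . \tag{8}$$
Hence $\mathbb Eh(X)=0$. Also $h\ge-c_F\ge-1$. Substituting $x=Q(u)$ in (1) gives $h(Q(u))=Q(u)v(u)+\kappa(u)$, where
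$$\kappa(u)=-\int_0^uQa+\int_u^1b(t)\big(Q(t)-Q(u)\big)dt-c_F,\qquad|\kappa(u)|\le1+\log\frac1{u(1-u)} . \tag{9}$$
Thus $h(X)-W$ is square integrable.

For any law $G$ on $[0,\infty)$ with finite positive mean, we have the identity
$$R-R_G=b\,(L-L_G)+\frac{R_G}T\,(T_G-T). \tag{10}$$
By bounded convergence, $Z_G\to Z_F$ whenever $\int|Q_G-Q|\to0$. In particular, $f\mapsto Z_f$ is continuous on $\mathcal D_\phi$. We also use the formula of Rockafellar and Uryasev (2002) [13],
$$T(t)=\min_{x\ge0}\big\{(1-t)x+\mathbb E(X-x)_+\big\}, \tag{11}$$
in which the minimum is attained at $x=Q(t)$. Finally, set
$$S_n(x)=\frac1n\sum_i(X_i-x)_+-\mathbb E(X-x)_+,\qquad S_n^*(x)=S_n(x)-S_n(0),\qquad\Delta_n=\sup_{x\ge0}|S_n(x)| .$$
Note that $S_n^*(x)$ is the centred sample mean of $(x-X_i)_+$.

**Lemma 1.** *We have $\mu n^{-1/2}\le\varepsilon_n\to0$, $\mathbb E\Delta_n\le4\varepsilon_n$, and $\sup_t|R_n-R|\to0$ almost surely. When the sample mean $\bar X_n$ is positive,*
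$$|T_n-T|\le\Delta_n,\qquad|R_n-R|\le(2b+1/T)\,\Delta_n . \tag{12}$$

*Proof.* The Cauchy–Schwarz inequality gives the lower bound on $\varepsilon_n$. For every $y$ we have $\varepsilon_n\le yn^{-1/2}+\mathbb E[X;X>y]$, so $\varepsilon_n\to0$.

With independent random signs $e_i$, symmetrization gives
$$\mathbb E\Delta_n\le\frac2n\,\mathbb E\sup_x\Big|\sum_ie_i(X_{i,n}-x)_+\Big| .$$
Each $(X_{i,n}-x)_+$ equals $X_{i,n}$ times a weight in $[0,1]$ that is non-decreasing in $i$. By Abel summation, the supremum is at most $\max_j|\sum_{i\ge j}e_iX_{i,n}|$. Doob's inequality bounds the conditional mean of this maximum by $2(\sum X_i^2)^{1/2}$.

Formula (11) gives $|T_n-T|\le\Delta_n$, hence $|L_n-L|\le2\Delta_n$. Now (10) gives (12).

Almost surely, $Q_n\to Q$ almost everywhere and, by Scheffé's lemma, in $L^1$. The monotone functions $TVaR_n^*$ and $1/TVaR_n$ therefore converge pointwise to bounded continuous limits. Their endpoint values $X_{1,n}$, $\bar X_n$, $1/\bar X_n$, $1/X_{n,n}$ converge to the endpoint values of these limits. The convergence is thus uniform, and so is that of their product $R_n$. ∎

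Put $\Sigma_n=n\bar h_n$, $D_n=(\sum_ih^2(X_i))^{1/2}$ and $H_n=\mathbb ED_n$. For $y\ge1$ let
$$A_n(y)=n\,\mathbb E[h^2;|h|\le y],\qquad B_n(y)=n\,\mathbb E[h;h>y],$$
where $h$ stands for $h(X)$. Since $h\ge-1$ and $\mathbb Eh=0$,
$$n\,\mathbb E[h;|h|\le y]=-B_n(y),\qquad H_n\le A_n(y)^{1/2}+B_n(y). \tag{13}$$

**Lemma 2.** *Under $(\mathscr A)$:*

1. *$n\varepsilon_n\le CH_n$ and $\mathbb E|\Sigma_n|\le2H_n$;*
2. *$\Sigma_n/H_n$ does not tend to zero in probability along any subsequence;*
3. *for $0<\eta\le1/4$ and large $n$, $\mathbb P(|\Sigma_n|\le\eta H_n,\ D_n\le\eta H_n)\le16\eta$.*

*Proof.* 1. Suppose that $h(X)=0$ almost surely. By $(\mathscr A)$, $h$ then has zeros $y_1<y_2<y_3$ with $\mathbb P(y_1<X<y_3)>0$. Being convex, $h$ is affine on $[y_1,y_3]$. But every $t$ with $Q(t)\in(y_1,y_3)$ contributes a kink of size $a(t)+b(t)>0$ to (1), and these $t$ have positive measure. This contradiction shows that $\mathbb E|h|>0$, so $H_n\ge\sqrt n\,\mathbb E|h|\ge c\sqrt n$.

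Choose $u$ with $v(u)>0$. Then $h(x)\ge v(u)(x-Q(u))-1$, so $X\le C(1+|h(X)|)$. Hence $n\varepsilon_n\le C(\sqrt n+H_n)\le CH_n$. The second inequality follows by symmetrization.

2. We use the degenerate convergence criterion for triangular arrays (Gnedenko and Kolmogorov (1954) [7]). If $y_n\to\infty$ and $\Sigma_n/y_n\to0$ in probability along a subsequence, then along it
$$n\,\mathbb E[h;|h|\le y_n]=o(y_n),\qquad n\operatorname{Var}\big(h1_{\{|h|\le y_n\}}\big)=o(y_n^2).$$
For $y_n=H_n$ this gives $B_n=o(H_n)$ and $A_n=o(H_n^2)$, contradicting (13).

3. Take $y=\eta H_n$ and $h_i'=h(X_i)1_{\{|h(X_i)|\le y\}}$. On the event in question, $h_i'=h(X_i)$ for all $i$.

Suppose first that $A_n\ge\eta H_n^2$. The sum $\sum h_i'^2$ has mean $A_n$ and variance at most $y^2A_n\le\eta A_n^2$, while the event forces it to be at most $A_n/4$.

Suppose next that $A_n<\eta H_n^2$. Then $B_n\ge H_n/2$ by (13). The sum $\sum h_i'$ has mean $-B_n$ and variance at most $\eta H_n^2$, while the event forces its absolute value to be at most $H_n/4$.

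Chebyshev's inequality gives the bound in both cases. ∎

*Proof of Theorem 1.* By scale invariance take $\mu=1$. We work on the event $\bar X_n\ge1/2$, whose probability tends to one.

**Step 1: the expansion (4).** The function $R_n$ is the product of $TVaR_n^*/\bar X_n$ and $\bar X_n/TVaR_n$, which are monotone with values in $[0,1]$. Its variation is therefore at most 2, and $|\widehat Z_n-Z_{F_n}|\le3/n$. It suffices to study $Z_{F_n}-Z_F=\int(R-R_n)$.

As in [9], introduce the Vervaat-type remainder
$$\Gamma_n(t)=\int_{Q_n(t)}^{Q(t)}(F_n(x)-t)\,dx\ge0 .$$
By (11), $T_n-T=S_n(Q)-\Gamma_n$ and $L-L_n=S_n^*(Q)-\Gamma_n$. The function $J_n=aS_n(Q)+bS_n^*(Q)$ has integral $\bar h_n$, and (10) becomes
$$R-R_n-J_n=-(a+b)\Gamma_n+\frac{(R_n-R)(T_n-T)}T . \tag{14}$$
Fix $M\ge1$ and put $\tau=M\varepsilon_n$. We use (14) on $(0,1-\tau)$ and treat $(1-\tau,1)$ directly.

Let $q_n=Q(1-\tau/2)$. Since $n\tau\to\infty$, we have $Q_n(1-\tau)\le q_n$ with probability tending to one. If $x$ lies strictly between $Q(t)$ and $Q_n(t)$, then $t$ lies between $F(x)$ and $F_n(x)$. On that event, (7) and Fubini's theorem give
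$$\int_0^{1-\tau}(a+b)\Gamma_n\le\int_0^{q_n}\int_{F(x)}^{F_n(x)}\frac{F_n(x)-t}{t(1-t)}\,dt\,dx .$$
The inner integral is the Kullback–Leibler divergence of the Bernoulli law with parameter $F_n(x)$ from that with parameter $F(x)$. It is at most $(F_n-F)^2/(F(1-F))$, which has mean $1/n$, and it vanishes almost surely if $F(x)\in\{0,1\}$. Since $q_n\tau/2\le T(1-\tau/2)\to0$, the double integral is
$$O_{\mathbb P}(q_n/n)=o_{\mathbb P}\big(1/(n\varepsilon_n)\big)=o_{\mathbb P}(\varepsilon_n).$$

For $t\ge1/2$ we have $b\le1/T$, so (12) gives $|R_n-R|\le3\Delta_n/T$. Using $T\ge1-t$, we obtain
$$\int_0^{1-\tau}\frac{|R_n-R|\,|T_n-T|}T\le\Delta_n\sup|R_n-R|+\frac{3\Delta_n^2}\tau=o_{\mathbb P}(\varepsilon_n)+\frac{3\Delta_n^2}{M\varepsilon_n}.$$

Over $(1-\tau,1)$, the integrals of $|R-R_n|$ and $b|S_n^*(Q)|$ are at most $\tau\sup|R_n-R|$ and $4\tau\Delta_n$. By (8),
$$\mathbb E\int_{1-\tau}^1a|S_n(Q)|\le2\int_{1-\tau}^1R\Big(1-\frac Q{TVaR}\Big)=o(\tau).$$
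Indeed, as $t\to1$, we have $R\to0$ if $X$ is unbounded, and $Q/TVaR\to1$ if $X$ is bounded.

Altogether, for each fixed $M$,
$$\frac{|\widehat Z_n-Z_F-\bar h_n|}{\varepsilon_n}\le\frac3M\Big(\frac{\Delta_n}{\varepsilon_n}\Big)^2+o_{\mathbb P}(1).$$
The ratio $\Delta_n/\varepsilon_n$ is tight, so letting $M\to\infty$ proves (4).

**Step 2: the expansion (5).** With $\|\cdot\|$ the norm of $L^2(0,1)$,
$$\widehat\sigma_n=\|Q_nv_n+\kappa_n\|,\qquad D_n/\sqrt n=\|Q_n\,v(\mathbb V_n)+\kappa(\mathbb V_n)\| .$$
The bounds (7) and (9) also hold for $F_n$. By dominated convergence, almost surely $\kappa_n\to\kappa$ almost everywhere, and then in $L^2$. The function $\kappa$ has at most countably many discontinuities, so $\kappa(\mathbb V_n)\to\kappa$ almost everywhere. The strong law gives $\|\kappa(\mathbb V_n)\|\to\|\kappa\|$, so this convergence also holds in $L^2$.

If $X$ is bounded, the same two arguments show that $Q_nv_n$ and $Q_nv(\mathbb V_n)$ tend to $Qv$ in $L^2$. This proves (5), because $\sqrt n\varepsilon_n\ge1$.

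Let $X$ be unbounded, and put $t_n=1-\varepsilon_n$. We have $a_n\to a$ uniformly on $(0,1/2]$. For $t\ge1/2$,
$$|a_n-a|\le\frac{|R_n-R|}T+\frac{\Delta_n}{TT_n}\le\frac{5\Delta_n}{(1-t)^2\,TVaR(t)} .$$
Since $TVaR(t)\to\infty$, it follows that $\int_0^{t_n}|a_n-a|=o_{\mathbb P}(1)$. Also $\sup_{t\le t_n}a(t)=o(1/\varepsilon_n)=o(\sqrt n)$, and $\sup_u|\mathbb V_n(u)-u|=O_{\mathbb P}(n^{-1/2})$. Hence
$$\sup_u\big|v_n(u\wedge t_n)-v(\mathbb V_n(u)\wedge t_n)\big|=o_{\mathbb P}(1). \tag{15}$$

Let $\eta_n=\sup_{t\ge t_n}(R+R_n)=o_{\mathbb P}(1)$ and $\lambda(y)=\log(1+\varepsilon_n/y)$. For $t\le u$ we have $T(t)\ge(T(u)+1-t)/3$, and the same holds for $T_n$. Thus, for $u>t_n$,
$$v(u)-v(t_n)\le3\eta_n\lambda(T(u)),\qquad v_n(u)-v_n(t_n)\le3\eta_n\lambda(T_n(u)).$$
Together with (15), this yields
$$\|Q_n(v_n-v(\mathbb V_n))\|\le o_{\mathbb P}(1)\Big(\|Q_n\|+\|Q_n\lambda(T_n)\|+\|Q_n\lambda(T(\mathbb V_n))\|\Big). \tag{16}$$
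Now $\int_0^\infty\lambda^2=C\varepsilon_n$ and $dT_n=-Q_n\,du$, so $\|Q_n\lambda(T_n)\|^2\le CX_{n,n}\varepsilon_n$. Similarly,
$$\|Q_n\lambda(T(\mathbb V_n))\|^2\le X_{n,n}\cdot\frac1n\sum_iQ(\xi_i)\lambda^2(T(\xi_i)),$$
and the last average has mean at most $C\varepsilon_n$. Finally, $X_{n,n}\le\sqrt n\|Q_n\|=O_{\mathbb P}(n\varepsilon_n)$. All three norms on the right of (16) are therefore $O_{\mathbb P}(\sqrt n\varepsilon_n)$, which proves (5).

**Step 3: arbitrary scaling.** By (4) and Lemma 2(1), $n(\widehat Z_n-Z_F)=\Sigma_n+o_{\mathbb P}(H_n)$. If either sequence in the statement is tight, then
$$H_n=O(ns_n). \tag{17}$$
Otherwise $\Sigma_n=o_{\mathbb P}(H_n)$ along a subsequence, contrary to Lemma 2(2). The last assertion follows from (17). ∎

*Proof of Theorem 2.* Take $\mu=1$.

(a) Tightness gives $H_n=O(\sqrt n)$ by (17). Almost surely $D_n/\sqrt n\to(\mathbb Eh^2)^{1/2}\in(0,\infty]$, so Fatou's lemma gives $\mathbb Eh^2<\infty$. By (9) this is equivalent to (6). The converse follows from the central limit theorem and Theorem 1.

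For (b) and (c) we use the following classical facts (Feller (1971) [4], Chapter XVII).

- Non-degenerate limits of normalized i.i.d. sums are stable.
- A non-degenerate law is attracted to the normal law exactly when its truncated second moment is slowly varying.
- A non-negative variable is attracted to a stable law of index $\alpha<2$ exactly when its tail is regularly varying with index $-\alpha$.
- For $\alpha>1$, the sums may be centred at their means.

The variables $h(X)$ and $W$ belong to the same domains of attraction. Indeed, either both have finite variance, or the norming constants are of larger order than $\sqrt n$ and the centred sums of the $\kappa(\xi_i)$ are negligible.

(b) Theorem 1 now shows that the first and third statements are equivalent. By (4) and (5), the vector $(n(\widehat Z_n-Z_F),\sqrt n\widehat\sigma_n)$ differs from $(\Sigma_n,D_n)$ by $o_{\mathbb P}(H_n)$. By Lemma 2(3), this is negligible compared with the length of $(\Sigma_n,D_n)$. Both vectors lie in the closed upper half-plane, so
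$$\arctan\mathcal T_n-\arctan(\Sigma_n/D_n)=o_{\mathbb P}(1). \tag{18}$$
Giné, Götze and Mason (1997) [6] proved that a self-normalized i.i.d. sum $\Sigma_n/D_n$ is asymptotically standard normal if and only if the summands are centred and attracted to the normal law. This gives the remaining equivalence.

(c) A non-degenerate, non-normal limit is also the limit of $\bar h_n/s_n$, so it is stable. It has a finite mean, by (17), Lemma 2(1) and Fatou's lemma. Its index is therefore $1/\gamma$ with $1/2<\gamma<1$. Hence $Q(t)v(t)$, the quantile function of $W$, is regularly varying in $1-t$ with index $-\gamma$.

By (7), $v(t)\le\log(1/(1-t))$, so $Q(t)\ge(1-t)^{-1/2}$ near 1. There $a\le1/((1-t)Q^2)\le1$, which gives $v(1)<\infty$. Thus $Q$ is itself regularly varying, and (2) holds.

Conversely, under (2) with any $\gamma\in(0,1)$, the bound $a\le1/((1-t)Q^2)$ gives $v(1)<\infty$. Hence $Qv\sim v(1)Q$. For $\gamma>1/2$, the stable limit theorem for $W$ and Theorem 1 give the stated limit. ∎

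*Proof of Corollary 1.* With $\mu=1$ we have $W\le X\log(1/(1-\xi))$. If $X>(1-\xi)^{-1/4}$, this is at most $4X\log X$. Otherwise it is at most $(1-\xi)^{-1/4}\log(1/(1-\xi))$, which is square integrable. With (9), for any scale of $X$,
$$|h(X)|\le CX\log(e+X)+Y,\qquad\mathbb EY^2<\infty . \tag{19}$$
This proves the first claim. The second follows from $W\le v(1)X$. Under (2), $W$ has a regularly varying tail of index $-1/\gamma$. By Karamata's theorem, its truncated second moment is slowly varying exactly when $\gamma\le1/2$. ∎

The lower bounds use a rich group too small to be sampled. This device is standard for the mean (see Devroye et al. (2016) [3]). Its effect on the Zenga index is larger by a logarithm.

**Lemma 3.** *Let $F$ be continuous and supported in $[0,d]$. Let $G$ be the mixture of $F$, with weight $1-\pi$, and the uniform law on $[x/2,x]$, with weight $\pi$. Suppose that $x\ge\max(4d,1)$ and put $\delta=\pi x$. There are $c,\delta_0>0$, depending only on $F$ and $d$, such that*
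$$Z_G-Z_F\ge c\,\delta\log(1/\delta)\qquad\text{for }0<\delta\le\delta_0 .$$

*Proof.* Take $\delta\le1/2$, so that $\pi\le1/2$. We have $0\le F-G\le2\pi G$, and $F=G$ beyond $x$. Since $L(t)=\int_0^\infty(t-F(y))_+dy$, it follows that $0\le L_G-L\le2\delta t$. By (7), the first term of (10) has integral at least $-2\delta/\mu$.

Next, $0\le T_G-T\le\delta$. For $t\le1-\delta$, the point $y=Q_G(t)$ is at most $d$. Formula (11) then gives
$$T_G(t)-T(t)\ge\pi\big(3x/4-\mathbb E_F\max(X,y)\big)\ge\delta/2 .$$
On $[1/2,1-\delta]$ we also have $R_G\ge L(1/2)/(d+1)>0$ and $T\le d(1-t)$. The second term of (10) is non-negative everywhere, so its integral is at least $c\,\delta\log(1/(2\delta))$. For small $\delta$ this dominates the first term. ∎

*Proof of Theorem 3.* (a) Put $g(y)=(y/\log^\theta(e+y))^{1/\gamma}$. This function is increasing and satisfies
$$g(2y)\le4g(y),\qquad g(y)\le1+y^2,\qquad g(x\log(e+x))\le\phi_*(x).$$
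By (19), $\mathbb Eg(|h|)<\infty$. The ratio $g(y)/y^2$ is non-increasing, and $g(y)/y$ is eventually increasing. For large $y$, therefore,
$$g(y)\min(h^2/y^2,|h|/y)\le g(|h|). \tag{20}$$
Take $y_n=nr_n$, for which $g(y_n)\asymp n$. Then $A_n(y_n)/y_n^2+B_n(y_n)/y_n=O(1)$, and (13) gives $H_n=O(nr_n)$.

Unless $(\gamma,\theta)=(1/2,0)$, the left side of (20) tends to zero as $y\to\infty$. Dominated convergence then gives $H_n=o(nr_n)$. Finally, $\widehat Z_n-Z_F=O_{\mathbb P}(H_n/n)$ by (4) and Lemma 2(1).

(b) We first find a sequence of triples $(n,\pi,x)$, with $n,x\to\infty$, such that $\delta=\pi x$ satisfies
$$n\pi\to0,\qquad\pi\,(x+\phi(x))\to0,\qquad\delta\log(1/\delta)/\ell_n\to\infty . \tag{21}$$
Write $\Lambda=\pi\phi_*(x)$ and $\tau=n\pi$. Then
$$\delta=\Lambda^\gamma\tau^{1-\gamma}n^{\gamma-1}\log^{\theta-1}(e+x).$$
If $\Lambda$ and $\tau$ are both $n^{o(1)}$, then $\log x\sim\gamma\log n$ and $\log(1/\delta)\sim(1-\gamma)\log n$. In that case
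$$\delta\log(1/\delta)\asymp\Lambda^\gamma\tau^{1-\gamma}r_n .$$

In case 1, let $x\to\infty$ along a sequence on which $\phi/\phi_*\to0$. Let $\Lambda\to\infty$ so slowly that $\Lambda\le\log x$ and $\Lambda\phi(x)/\phi_*(x)\to0$. Put $\pi=\Lambda/\phi_*(x)$ and $n=\lfloor\Lambda^{-\gamma}/\pi\rfloor$. Then $\Lambda^\gamma\tau^{1-\gamma}\sim\Lambda^{\gamma^2}\to\infty$, and (21) holds.

In case 2, define $x$ by $\phi_*(x)=n$, and take $\pi=\tau/n$ with $\tau=\max\{(\ell_n/r_n)^{1/2},1/\log n\}$. Then $\Lambda=\tau$, and (21) holds again.

We now use a category argument, a method familiar from Freedman (1965) [5]. For an integer $N\ge1$ let
$$E_N=\{f\in\mathcal D_\phi:\ \mathbb P_f(Z_f\in I_n)\ge1/N\text{ for all }n\ge N\}.$$
For fixed $n$, the law of the sample is continuous in $f$ in total variation, $Z_f$ is continuous, and $I_n$ is closed. The coverage probability is thus upper semicontinuous, so $E_N$ is closed. It suffices to show that $E_N$ has empty interior.

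Densities with bounded support are dense in $\mathcal D_\phi$. Suppose, then, that $E_N$ contains a ball around such a density $f_0$. Choose $B$ such that $\mathbb P_{f_0}(|I_n|>B\ell_n)\le1/(3N)$ for large $n$.

Apply Lemma 3 to $f_0$ with the triples in (21), and call the perturbed density $f_1$. Far enough along the sequence, the segment $[f_0,f_1]$ lies in the ball. Moreover, $(Z_{f_1}-Z_{f_0})/\ell_n\to\infty$. By continuity, the segment eventually contains $3N+1$ densities whose indices $\zeta_i$ are more than $B\ell_n$ apart.

The sample law of each of these densities is within $n\pi$ of that of $f_0$ in total variation. Hence, eventually,
$$\mathbb P_{f_0}(\zeta_i\in I_n,\ |I_n|\le B\ell_n)\ge\frac1N-n\pi-\frac1{3N}\ge\frac1{3N}.$$
These $3N+1$ events are disjoint, which is a contradiction.

For the last assertion, apply the result to the intervals $\widetilde Z_n\pm m\ell_n$, $m=1,2,\dots$. Intersect the resulting generic sets and take a diagonal subsequence. ∎

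*Proof of Corollary 2.* The equivalence is Theorem 3 with $\theta=0$. By (5) and Corollary 1, a Wald interval has length $O_{\mathbb P}(n^{-1/2})$ under each density with bounded support. Case 1 of Theorem 3(b), with $\gamma=1/2$, $\theta=0$ and $\phi(x)=x^2$, gives the second claim. ∎

*Proof of Theorem 4.* On $\mathcal H(\gamma,\rho)$ we have $\mu\ge1$. The envelope gives, uniformly,
$$n\varepsilon_n\le\big(n\,\mathbb E[X^2;X\le n^\gamma]\big)^{1/2}+n\,\mathbb E[X;X>n^\gamma]\le Cn^\gamma .$$
By (7) and Lemma 1,
$$\mathbb E|\widehat Z_n-Z_F|\le\frac3n+\int_0^1\min\Big(1,\frac{8\varepsilon_n}{t(1-t)}\Big)dt\le Cn^{\gamma-1}\log n .$$

For the lower bound, apply Lemma 3 to the uniform law $F$ on $[1,2]$, with $\pi=1/(2n)$ and $x=n^\gamma$. Both $F$ and $G$ satisfy the envelope, and $Z_G-Z_F\ge cn^{\gamma-1}\log n$.

Mix each of them, with the same weight $\omega_n>0$, with the law whose tail is $(y^{-1/\gamma}+y^{-(1-\rho)/\gamma})/2$ for $y\ge1$. Both mixtures lie in $\mathcal H(\gamma,\rho)$. For $\omega_n$ small enough, their indices still differ by at least $(Z_G-Z_F)/2$.

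The two sample laws are within $n\pi=1/2$ in total variation. For any estimator, the sum of the two risks is therefore at least half the difference of the indices. ∎

*Proof of Proposition 1.* Since $x_{j-1}=\log\log x_j$, the moment in question is finite whenever $\sum_j(\log\log x_j)^5(\log x_j)^{\beta-2}$ converges. This holds for $\beta<2$.

For large $j$ we have $\mathbb E[X;X\ge x_j]\le1/x_j$. If $1-t\ge1/x_j$, then $TVaR(t)\le x_{j-1}+1\le2x_{j-1}$, while $TVaR^*(t)\ge2$. Therefore
$$v(1-1/x_j)\ge\frac{\log x_j}{2x_{j-1}^2}.$$
The event $\{X\ge x_j\}$ has probability asymptotic to $p_j=o(1/x_j)$. On this event,
$$W\ge w_j:=\frac{x_j\log x_j}{2x_{j-1}^2},\qquad\text{where}\quad p_jw_j^2=\frac{x_{j-1}}4 .$$
By (9), $\mathbb E[|\kappa(\xi)|;X\ge x_j]=O(p_j\log(1/p_j))=o(p_jw_j)$. Put $h'=h(X)1_{\{X<x_j\}}$. From $\mathbb Eh=0$ and (19), for large $j$,
$$\mathbb Eh'\le-p_jw_j/2,\qquad\mathbb Eh'^2=O(x_{j-2}^5).$$
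Take $n=n_j$. Since $np_j\to0$, all observations are below $x_j$ with probability tending to one. Hence
$$\Sigma_n\le-np_jw_j/2+O_{\mathbb P}\big(\sqrt n\,x_{j-2}^{5/2}\big),\qquad D_n=O_{\mathbb P}\big(\sqrt n\,x_{j-2}^{5/2}\big).$$
Now $np_jw_j\sim\sqrt n\,x_{j-1}^{1/4}/2$ and $x_{j-2}=\log\log x_{j-1}$. Thus $\Sigma_n/D_n\to-\infty$ in probability, and by (18) so does $\mathcal T_n$.

Theorem 2(b) now excludes a non-degenerate normal limit. Theorem 2(c) excludes every other non-degenerate limit, because the variance is finite. ∎

## 6 Conclusion

For non-negative populations with a finite mean and at least three support points, the limit theory of the empirical Zenga index is that of sums of the variable $Q(\xi)v(\xi)$. The regularly varying model with $1/2<\gamma<1$, for which the kernel-type estimators were designed, accounts for all its non-degenerate, non-normal limits. Normal inference can nevertheless fail outside that model, even when the variance is finite. If only a moment condition is assumed, $\mathbb E[X^2\log^2(e+X)]<\infty$ is the weakest one under which any estimator is guaranteed the rate $n^{-1/2}$, and the uncorrected estimator already attains it.
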